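# Minimum-Energy Dynamic Consensus of Single-Input Agents: A Hele-Shaw Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the least control energy with which identical discrete-time single-input agents reach consensus at a prescribed rate. Energy is the squared, rate-weighted $H_2$ norm from input disturbances to controls. The infimum is over common linear time-invariant protocols of every order. The graph may be directed and may range over a compact family.

The rate is required on a set containing the nonzero Laplacian eigenvalues, and two cases are solved. Either this set is connected and the agent is any controllable one, or the set contains a real point and the agent's modes slower than the prescribed rate are real. In both cases the non-convex design problem is equivalent to an infinite-dimensional linear program, in which the agent appears through a single number. Protocols approaching the optimum are built from the agent's Q-function and the Riemann map of a Hele-Shaw domain. Two-sided bounds are given for the remaining single-input cases and for multi-input agents without critical modes.

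## I. Introduction

A consensus protocol has to meet three competing demands. It must be feasible on the given graph, converge fast enough, and use little control energy. In discrete time, unstable agents tolerate neither weak nor strong coupling, and one controller has to serve all Laplacian eigenvalues at once.

Feasibility is the best understood of these demands. For single-input agents with no stable modes, You and Xie [1] characterized it for static gains through the product of the unstable eigenvalues. Riccati designs with a scalar coupling gain are developed in [2], [3]. Dynamic filters enlarge the feasible set [4], [5], by way of the conformal-mapping solution of the gain margin problem [6].

Less is known about energy. For one single-input plant, the least stabilizing energy is $M^2-1$, where $M$ is the product of the moduli of the unstable poles [7]. On a network the problem is non-convex. Existing treatments, mostly in continuous time, modify the cost [8], minimize an upper bound over a Riccati family [9], or certify a suboptimal cost [10]. Babazadeh and Bajcinca [11] express rate-constrained consensus through the Q-function of an auxiliary linear quadratic regulator (LQR). They seek energy efficiency by raising its input weight until their certificate fails. Their work leaves open how little energy suffices, and whether an LQR gain with a coupling gain achieves it.

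This paper addresses both questions. Its contributions are as follows.

(i) For single-input agents, the energy of every admissible protocol equals an area integral of its closed-loop entropy over all complex coupling strengths. For several inputs the integral is a lower bound (Theorem 2).

(ii) In the two cases of the abstract, a protocol can meet given energy budgets strictly on a compact family of graphs if and only if a linear program is strictly feasible (Theorem 3). This is the main result.

(iii) In these cases, for one graph with the rate required only at its eigenvalues, the minimum energy is a Legendre transform of Hele-Shaw potentials. If the Laplacian is normal with at least two distinct nonzero eigenvalues, no finite-order protocol attains it (Theorem 4).

(iv) For single-input agents all of whose modes are slower than the prescribed rate, an LQR gain with a coupling gain is globally optimal among static gains, on every digraph with a spanning tree (Theorem 5).

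To our knowledge, the exact minimum was not previously known for general graphs. Several tools are borrowed. The scalar identity in (i) is a form of the Littlewood–Paley–Stanton formula [12]. The link between Hele-Shaw domains, extremal holomorphic discs and Legendre transforms is due to Ross and Witt Nyström [13]. The absence of a relaxation gap rests on a theorem of Hedenmalm and Shimorin [14], which applies because the resolvent of a Laplacian induces a metric of nonpositive curvature.

**Notation:** $\mathbb D$, $\mathbb T$ and $\hat{\mathbb C}$ are the open unit disc, the unit circle and the Riemann sphere. The mean over $\mathbb T$ is $\langle\cdot\rangle$, area measure is $dA$, and $\|\cdot\|$ is the Frobenius norm. The symbol $\Delta$ denotes the distributional Laplacian divided by $2\pi$, so that $\Delta\log|y|=\delta_0$. The entropy of a square matrix is $\operatorname{ent}(M)=\sum_j\log^+|\lambda_j(M)|$.

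## II. Problem Formulation

Consider $N\ge2$ agents
$$x_i(k+1)=Ax_i(k)+B\big(u_i(k)+d_i(k)\big),$$
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and disturbances $d_i$. The digraph has weights $a_{ij}\geq 0$ and Laplacian $\mathcal L$. Agent $i$ measures $z_i=\sum_ja_{ij}(x_i-x_j)$.

**Assumption 1.** The pair $(A,B)$ is controllable. The matrix $\mathcal L$ belongs to a compact set $\mathfrak L$ of Laplacians of digraphs with a spanning tree. Their nonzero eigenvalues lie in a compact subset $\Sigma$ of the open right half-plane, which is symmetric about the real axis and has connected complement.

Assumption 1 is in force throughout. A *protocol* is a real filter of any finite order, common to all agents:
$$v_i(k+1)=Fv_i(k)+Gz_i(k),\qquad u_i=-Cv_i-Dz_i,\qquad v_i(0)=0.$$
The filter itself need not be stable. Order zero gives the static law $u_i=-Dz_i$. Define
$$\mathcal A(w)=\begin{bmatrix}A-wBD&-wBC\\G&F\end{bmatrix},\qquad w\in\mathbb C .$$
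The pair $(z,v)$ evolves in the range of $\mathcal L$. Its modes are those of $\mathcal A(\lambda)$ at the nonzero eigenvalues $\lambda$ of $\mathcal L$.

Fix a rate $\mu\ge1$. A protocol is *admissible* if $\mu\mathcal A(w)$ is Schur stable for all $w\in\Sigma$. When $\Sigma$ is the nonzero spectrum of one graph, this is consensus at rate $\mu$ in the sense of [11]. A larger $\Sigma$ adds robustness. A design certified by one Lyapunov matrix for all modes, as in [11], is automatically admissible for the convex hull of the nonzero spectrum.

Let $U(k)$ be the closed-loop impulse response from $d$ to $u$. The *energy* of the protocol and its optimal value are
$$E_{\mathcal L}=\sum_{k\ge0}\mu^{2k}\|U(k)\|^2,\qquad E^*=\inf_{\text{admissible}}\ \max_{\mathcal L\in\mathfrak L}E_{\mathcal L},$$
with $\inf\emptyset=\infty$. For $\mu=1$, $E_{\mathcal L}$ is the total steady-state control power under unit white noise. Put
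$$h=\operatorname{ent}(\mu A).$$
Multiplying $A,B,F,G$ by $\mu$ reduces the problem to $\mu=1$. The proofs use this normalization unless $\mu$ is displayed.

The exact results need one further hypothesis.

**Assumption 2.** At least one of the following holds.

(a) $\Sigma$ is connected.

(b) $\Sigma$ contains a real point, and the eigenvalues of $\mu A$ outside $\overline{\mathbb D}$ are real.

## III. Preliminaries

This section recalls the minimum-energy Q-function, defines the linear program, and states the required theorem on Hele-Shaw flow.

Suppose that $\mu A$ has no eigenvalue on $\mathbb T$, that is, no *critical mode*. Let $P$ be the stabilizing Riccati solution for $(\mu A,\mu B)$ with state weight $0$ and input weight $I$. The Q-function matrix and the optimal gain are
$$H=\begin{bmatrix}\mu^2A^TPA&\mu^2A^TPB\\ \mu^2B^TPA&I+\mu^2B^TPB\end{bmatrix},\qquad K=H_{22}^{-1}H_{12}^T .$$
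With $\mu=1$ and $\zeta$ the unit delay, set $\ell_0(\zeta)=\zeta K(I-\zeta A)^{-1}B$ and $S=(I+\ell_0)^{-1}$. Then $\det S=\det(I-\zeta A)/\det(I-\zeta(A-BK))$. The return difference identity and Jensen's formula give
$$S^*S=H_{22}\ \text{ on }\mathbb T,\qquad \det H_{22}=e^{2h}. \tag{1}$$

The graph enters through
$$R_{\mathcal L}(w)=\mathcal L(\mathcal L-wI)^{-1},\qquad \Psi_{\mathcal L}=\|R_{\mathcal L}\|^2,$$
$$\sigma_{\mathcal L}=\Delta\Psi_{\mathcal L}=\tfrac2\pi\,\|\mathcal L(\mathcal L-wI)^{-2}\|^2\,dA(w).$$
Since zero is a simple eigenvalue, $R_{\mathcal L}$ is holomorphic on $X=\hat{\mathbb C}\setminus\Sigma$. It vanishes at $\infty$ and is jointly continuous on $\mathfrak L\times X$.

Let $\Pi:Y\to X$ be the universal cover. Thus $Y=X$ when $\Sigma$ is connected. Lift the arc $[-\infty,0]$ to $Y$, and call its endpoints $y_\infty$ and $y_0$. Complex conjugation lifts to an involution fixing this arc. We identify $Y$ with $\mathbb D$ or $\mathbb C$ so that the involution is $y\mapsto\bar y$. The pullbacks of $\Psi_{\mathcal L}$ and $\sigma_{\mathcal L}$ keep their names.

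**Definition 1.** For $t\ge0$, $\mathcal P_t(Y)$ is the set of subharmonic functions $\eta\ge0$ on $Y\setminus\{y_\infty\}$ that vanish outside a compact subset of $Y$ and satisfy
$$\eta(y)\le\log|\Pi(y)|+O(1)\ \text{ near }y_\infty,\qquad \eta(y_0)\ge t .$$
The associated linear program is
$$\mathcal E_Y(t)=\inf_{\eta\in\mathcal P_t(Y)}\ \max_{\mathcal L\in\mathfrak L}\int\eta\,d\sigma_{\mathcal L}. \tag{2}$$
The set $\mathcal P_t(X)$ and the value $\mathcal E_X(t)$ are defined likewise on $X$, with the points $0$ and $\infty$.

For such $\eta$, the distribution $\omega_\eta=\Delta\eta+\delta_{y_\infty}$ is a compactly supported probability measure. It is positive by the growth bound, and it has mass one because $\eta$ has compact support. Since $\Psi_{\mathcal L}(\infty)=0$, Green's identity gives
$$\int\eta\,d\sigma_{\mathcal L}=\int\Psi_{\mathcal L}\,d\omega_\eta . \tag{3}$$

For a domain $\Omega\subset Y$, let $G_\Omega$ be its Green function, extended by zero, and write $g_\Omega=G_\Omega(\cdot,y_\infty)$. Let $h_{\max}=g_Y(y_0)$, with $h_{\max}=\infty$ if $Y=\mathbb C$. By the maximum principle and exhaustion by discs, $\mathcal P_t(Y)$ is nonempty exactly when $t<h_{\max}$.

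Call $\sigma=\varrho\,dA$ a *Hadamard measure* on $Y$ if $\varrho$ is positive and real-analytic, $\log\varrho$ is subharmonic, and the metric $\varrho|dy|^2$ is complete.

**Theorem 1** ([14]). *Let $\sigma$ be a Hadamard measure. For $\tau>0$, let $V_\tau$ be the least nonnegative function with $\Delta V_\tau\le\sigma-\tau\delta_{y_0}$. Define the Hele-Shaw domain $\Omega_\tau=\{V_\tau>0\}$. Then $V_\tau$ is $C^1$ away from $y_0$, and*
$$\Delta V_\tau=\sigma|_{\Omega_\tau}-\tau\delta_{y_0}.$$
*Each $\Omega_\tau$ is a relatively compact Jordan domain with real-analytic boundary. There is a diffeomorphism of the plane onto $Y$ that carries the centered disc of radius $\sqrt\tau$ onto $\Omega_\tau$ for every $\tau$.*

## IV. Model-based Minimum-Energy Analysis and Design

This section first associates a subharmonic function with each protocol. It then shows that each feasible point of (2) is matched, up to an arbitrarily small error, by a protocol.

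**Theorem 2.** *For an admissible protocol, let $\eta(w)=\operatorname{ent}(\mu\mathcal A(w))$. Then $\eta/m\in\mathcal P_{h/m}(X)$, and for every $\mathcal L\in\mathfrak L$,*
$$E_{\mathcal L}\ \ge\ \frac2\pi\int_{\mathbb C}\operatorname{ent}(\mu\mathcal A(w))\,\|\mathcal L(\mathcal L-wI)^{-2}\|^2\,dA(w). \tag{4}$$
*Equality holds if $m=1$.*

**Proof:** The loop transfer matrix of one agent is
$$\ell(\zeta)=\big(D+\zeta C(I-\zeta F)^{-1}G\big)\,\zeta(I-\zeta A)^{-1}B .$$
The determinant lemma gives
$$\chi(\zeta,w):=\det(I-\zeta\mathcal A(w))=\det(I-\zeta A)\det(I-\zeta F)\det(I+w\ell(\zeta)). \tag{5}$$
This polynomial has degree at most $m$ in $w$. By Jensen's formula, $\eta(w)=\langle\log|\chi(\cdot,w)|\rangle$. Hence $\eta$ is subharmonic, and it is at most $m\log|w|+O(1)$ at infinity. It vanishes near $\Sigma$ by admissibility. Also $\eta(0)=h+\operatorname{ent}(F)\ge h$. This proves the first claim.

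Let $\ell_1,\dots,\ell_m$ be the eigenvalues of $\ell(\zeta)$. For all but finitely many $\zeta$, the zeros of $\chi(\zeta,\cdot)$ are the finite points among $-1/\ell_j$. Thus $m\,\omega_{\eta/m}=\langle\sum_j\delta_{-1/\ell_j}\rangle$. By (3), the right side of (4) equals $\langle\sum_j\Psi_{\mathcal L}(-1/\ell_j)\rangle$.

By Parseval's identity, $E_{\mathcal L}=\langle\|T\|^2\rangle$, where $T=(\mathcal L\otimes\ell)(I+\mathcal L\otimes\ell)^{-1}$. Triangularizing $\ell(\zeta)$ shows that $T(\zeta)$ is unitarily similar to a block triangular matrix with diagonal blocks $R_{\mathcal L}(-1/\ell_j)$. Dropping the off-diagonal blocks gives (4). For $m=1$ there are none. ∎

The next lemma solves the linear program for one Hadamard measure.

**Lemma 1.** *Let $\sigma$ be a Hadamard measure and $0<t<h_{\max}$. There is a Hele-Shaw domain $\Omega$ with $g_\Omega(y_0)=t$. The function $g_\Omega$ is the unique minimizer of $\int\eta\,d\sigma$ over $\mathcal P_t(Y)$, and the minimum is*
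$$\max_{\tau>0}\ \{\tau t-V_\tau(y_\infty)\}.$$
*Every minimizing sequence satisfies $\liminf\int\eta_j\,d\sigma'\ge\int g_\Omega\,d\sigma'$ for every measure $\sigma'$ with a continuous nonnegative density.*

**Proof:** By Theorem 1 and Carathéodory's kernel theorem, $g_{\Omega_\tau}(y_0)$ increases continuously from $0$ to $h_{\max}$. Hence it takes the value $t$.

Let $\eta\in\mathcal P_t(Y)$ and $\tau>0$. Both $\eta$ and $V_\tau$ have compact support, so each is the logarithmic potential of its Laplacian. Fubini's theorem, which applies because $\eta(y_0)$ is finite, gives $\int\eta\,\Delta V_\tau=\int V_\tau\,\Delta\eta$. Equivalently,
$$\int\eta\,d\sigma=\tau\eta(y_0)-V_\tau(y_\infty)+\int V_\tau\,d\omega_\eta+\int_{Y\setminus\Omega_\tau}\eta\,d\sigma. \tag{6}$$
The right side is at least $\tau t-V_\tau(y_\infty)$.

Now fix $\tau$ with $g_{\Omega_\tau}(y_0)=t$, and put $\Omega=\Omega_\tau$. For $\eta=g_\Omega$ the last two terms of (6) vanish, because $\omega_\eta$ is carried by $\partial\Omega$. This proves optimality and the formula.

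Along a minimizing sequence, (6) gives $\int V_\tau\,d\omega_{\eta_j}\to0$. The function
$$\eta_j-g_\Omega+\int G_\Omega(\cdot,y)\,d\omega_{\eta_j}(y)$$
has zero Laplacian in $\Omega$ and is at least $-g_\Omega$. By the maximum principle it is nonnegative almost everywhere in $\Omega$. Therefore
$$\int\eta_j\,d\sigma'\ge\int g_\Omega\,d\sigma'-\int W\,d\omega_{\eta_j},\qquad W(y)=\int G_\Omega(\cdot,y)\,d\sigma' .$$
The function $W$ is continuous and vanishes off $\Omega$, while $V_\tau>0$ on $\Omega$. So for each $\varepsilon>0$ there is $C_\varepsilon$ with $W\le\varepsilon+C_\varepsilon V_\tau$. Hence $\int W\,d\omega_{\eta_j}\to0$, which proves the last claim.

Applied to a constant sequence, that claim shows that any minimizer dominates $g_\Omega$ almost everywhere. Their integrals agree, so they coincide almost everywhere. Being subharmonic, they coincide everywhere. ∎

Call a domain *regular* if it is a relatively compact Jordan domain in $Y$, has real-analytic boundary, and is symmetric under conjugation. One regular domain can serve all graphs at once.

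**Lemma 2.** *Let $t>0$, $\eta_0\in\mathcal P_t(Y)$ and $\varepsilon>0$. There is a regular domain $\Omega$ with $g_\Omega(y_0)=t$ and*
$$\int g_\Omega\,d\sigma_{\mathcal L}\le\int\eta_0\,d\sigma_{\mathcal L}+\varepsilon\qquad\text{for all }\mathcal L\in\mathfrak L .$$

**Proof:** The domain will be a Hele-Shaw domain of a least favorable mixture of graphs.

*Step 1 – Curvature.* Let $\sigma_0$ be a positive multiple of Poincaré area if $Y=\mathbb D$, and of Euclidean area if $Y=\mathbb C$. Choose the multiple so that $\int\eta_0\,d\sigma_0\le\varepsilon$. For a probability measure $\nu$ on $\mathfrak L$, put
$$\sigma_\nu=\sigma_0+\int\sigma_{\mathcal L}\,d\nu(\mathcal L).$$
Up to a constant, the density of the second term is the squared norm of the holomorphic $L^2(\nu)$-valued function $y\mapsto(R_{\mathcal L}\circ\Pi)'(y)$. It is therefore real-analytic and log-subharmonic. Both properties are preserved by sums, and $\sigma_0$ ensures completeness. Thus $\sigma_\nu$ is a Hadamard measure. It is symmetric because each $\mathcal L$ is real, so its Hele-Shaw domains are regular.

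*Step 2 – The mixture.* Define
$$\Phi(\eta,\nu)=\int(\eta-\eta_0)\,d\sigma_\nu,\qquad \Phi_*(\nu)=\min_{\eta\in\mathcal P_t(Y)}\Phi(\eta,\nu)\le0 .$$
The function $\Phi_*$ is an infimum of weak-* continuous functions on a compact set. It therefore attains its maximum at some $\nu$. Let $\Omega$ be the domain given by Lemma 1 for $\sigma_\nu$.

*Step 3 – Comparison on each graph.* Fix $\mathcal L$. For $0<\theta<1$, let $\eta_\theta$ be the minimizer for $(1-\theta)\nu+\theta\delta_{\mathcal L}$. Maximality of $\nu$ gives
$$(1-\theta)\,\Phi(\eta_\theta,\nu)+\theta\,\Phi(\eta_\theta,\delta_{\mathcal L})\le\Phi_*(\nu). \tag{7}$$
Since $\Phi(\eta_\theta,\nu)\ge\Phi_*(\nu)$, it follows that $\Phi(\eta_\theta,\delta_{\mathcal L})\le\Phi_*(\nu)\le0$.

Since $\eta_\theta\ge0$, the quantity $\Phi(\eta_\theta,\delta_{\mathcal L})$ is also bounded below. So (7) shows that $\eta_\theta$ is a minimizing sequence for $\sigma_\nu$ as $\theta\to0$. The last part of Lemma 1 yields $\Phi(g_\Omega,\delta_{\mathcal L})\le0$, which implies the claim. ∎

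The Q-function converts a regular domain into a protocol.

**Lemma 3.** *Suppose $\mu A$ has no eigenvalue on $\mathbb T$. Let $s\in(0,1)$ satisfy $s^2H_{22}\preceq I$, and put $c=1/(1-s^2)$. Let $\Xi$ be the strictly causal system with realization $(A-cBK,\,B,\,scK)$. Let $\Omega$ be regular with $g_\Omega(y_0)=\log(1/s)$.*

*For every $\varepsilon>0$ there are real polynomials $p_r,q$ such that the protocol*
$$u_i=-\frac{p_r}{q}(\Xi)\;cK\,z_i \tag{8}$$
*is admissible and satisfies $E_{\mathcal L}\le m\int g_\Omega\,d\sigma_{\mathcal L}+\varepsilon$ for all $\mathcal L\in\mathfrak L$.*

**Proof:** The agent is first reduced to a scalar plant in which $\Xi$ plays the role of the delay. A Riemann map then supplies the filter.

*Step 1 – Reduction.* Put $A_c=A-cBK$. From $(I+c\ell_0)S=c(I-s^2S)$ we obtain
$$\det(I-\zeta A_c)=\det(I-\zeta(A-BK))\,\det\big(c(I-s^2S)\big).$$
By (1) and the maximum principle, $sS$ is a contraction on $\overline{\mathbb D}$. Hence $A_c$ is Schur stable. Moreover,
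$$\Xi=s\,c\ell_0(I+c\ell_0)^{-1}=(sI-sS)(I-s^2S)^{-1}$$
is a disc automorphism applied to $sS$. So $\Xi$ is a contraction on $\overline{\mathbb D}$, and $\Xi(0)=0$. Rearranging gives
$$c\ell_0=\Xi(sI-\Xi)^{-1},\qquad \det(I-\zeta A)=\det(I-\zeta A_c)\det(I-\Xi/s). \tag{9}$$

*Step 2 – The filter.* Since $g_\Omega(y_0)=\log(1/s)$, there is a unique conformal map $\tilde\varphi:\mathbb D\to\Omega$ with $\tilde\varphi(0)=y_\infty$ and $\tilde\varphi(s)=y_0$. By regularity of $\Omega$, the function $\varphi=\Pi\circ\tilde\varphi$ is meromorphic near $\overline{\mathbb D}$, commutes with conjugation, and omits $\Sigma$. Write
$$\varphi(\xi)=-\frac{(s-\xi)\,q(\xi)}{\xi\,p(\xi)} . \tag{10}$$
Here $q$ is the real polynomial with $q(0)=1$ whose zeros are the remaining zeros of $\varphi$ in $\overline{\mathbb D}$, and $p$ is holomorphic near $\overline{\mathbb D}$.

The numerator and denominator in (10) have no common zero in $\overline{\mathbb D}$. Hence $(s-\xi)q+w\xi p$ has no zero on $\overline{\mathbb D}\times\Sigma$. Let $p_r$ be the Taylor polynomial of $p$ of degree $r$. For large $r$,
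$$\chi_w(\xi)=(s-\xi)q(\xi)+w\,\xi\,p_r(\xi)\ne0\qquad\text{on }\overline{\mathbb D}\times\Sigma .$$
Let $\varphi_r$ be (10) with $p_r$ in place of $p$. Then $\varphi_r\to\varphi$ uniformly on $\overline{\mathbb D}$ in the spherical metric.

*Step 3 – Admissibility.* Realize $p_r/q$ in companion form with $r\ge\deg q$ delays, and replace each delay by a copy of $\Xi$. The resulting filter has
$$\det(I-\zeta F)=\det(I-\zeta A_c)^r\det q(\Xi).$$
By (5) and (9),
$$\chi(\zeta,w)=s^{-m}\det(I-\zeta A_c)^{r+1}\det\chi_w(\Xi(\zeta)).$$
For $\zeta\in\overline{\mathbb D}$, the eigenvalues of $\Xi(\zeta)$ lie in $\overline{\mathbb D}$. Thus $\chi$ has no zero on $\overline{\mathbb D}\times\Sigma$, and the protocol is admissible.

*Step 4 – Energy.* The loop is $\ell=(-1/\varphi_r)(\Xi)$. So the $m\times m$ blocks of $T$ are the entries of $R_{\mathcal L}\circ\varphi_r$ evaluated at $\Xi$.

We use Littlewood's subordination argument. For a scalar polynomial $f(\xi)=f(0)+\xi f_1(\xi)$,
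$$\langle\|f(\Xi)\|^2\rangle=m|f(0)|^2+\langle\|\Xi f_1(\Xi)\|^2\rangle\le m|f(0)|^2+\langle\|f_1(\Xi)\|^2\rangle .$$
By induction and approximation, $\langle\|f(\Xi)\|^2\rangle\le m\langle|f|^2\rangle$ for every $f$ holomorphic near $\overline{\mathbb D}$. Hence $E_{\mathcal L}\le m\langle\Psi_{\mathcal L}\circ\varphi_r\rangle$.

This bound tends to $m\langle\Psi_{\mathcal L}\circ\varphi\rangle$, uniformly on $\mathfrak L$. The map $\tilde\varphi$ carries normalized arc length to the harmonic measure $\omega_{g_\Omega}$. By (3), the limit is $m\int g_\Omega\,d\sigma_{\mathcal L}$. ∎

The main result can now be stated.

**Theorem 3.** *Let $m=1$, and let $J:\mathfrak L\to\mathbb R$ be a continuous energy budget. Under Assumptions 1 and 2, the following are equivalent.*

*(i) Some admissible protocol satisfies $E_{\mathcal L}<J(\mathcal L)$ for all $\mathcal L\in\mathfrak L$.*

*(ii) Some $\eta\in\mathcal P_h(Y)$ satisfies $\int\eta\,d\sigma_{\mathcal L}<J(\mathcal L)$ for all $\mathcal L\in\mathfrak L$.*

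*In particular,*
$$E^*=\mathcal E_Y\big(\operatorname{ent}(\mu A)\big).$$
*The implication (ii)⇒(i) holds without Assumption 2.*

**Proof:** Sufficiency combines Lemmas 2 and 3. Necessity follows from Theorem 2 in case (a), and from a lifting argument in case (b).

*Step 1 – Sufficiency.* By (ii), $h<h_{\max}$. Take a convex combination of $\eta$ with a member of $\mathcal P_{t}(Y)$, where $h<t<h_{\max}$, giving the latter a small weight. By compactness of $\mathfrak L$, the result satisfies the same strict inequalities. It lies in $\mathcal P_{h'}(Y)$ for some $h'>h$.

Choose $\mu'>\mu$ such that $\mu'A$ has no eigenvalue on $\mathbb T$ and $\operatorname{ent}(\mu'A)\le h'$. By (1), $s=e^{-h'}$ satisfies $s^2H_{22}\le1$ at rate $\mu'$. Lemmas 2 and 3 give a protocol that is admissible and within budget at rate $\mu'$. Lowering the rate to $\mu$ preserves admissibility and does not increase the energy.

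*Step 2 – Necessity under (a).* Here $Y=X$, and Theorem 2 applies with equality.

*Step 3 – Necessity under (b).* Write (5) as $\chi=\alpha(\zeta)+w\beta(\zeta)$, and let $f=-\alpha/\beta=-1/\ell$. By admissibility, $\alpha$ and $\beta$ have no common zero in $\overline{\mathbb D}$, and $f$ maps $\overline{\mathbb D}$ into $X$. Also $f(0)=\infty$. For each eigenvalue $a$ of $A$ with $|a|>1$, the function $f$ vanishes at $1/a$ to at least the algebraic multiplicity of $a$.

Lift $f$ to $\tilde f:\overline{\mathbb D}\to Y$ with $\tilde f(0)=y_\infty$. Since $f$ has real coefficients, $f([-1,1])$ lies in the component of $(\mathbb R\cup\{\infty\})\setminus\Sigma$ that contains $[-\infty,0]$. This component is an open arc, because $\Sigma$ has a real point, so it lifts homeomorphically. All the points $1/a$ are real. Hence $\tilde f(1/a)=y_0$ for each of them.

Define, using Jensen's formula for the second equality,
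$$\eta(y)=\langle\log|\tilde f-y|\rangle-\log|y_\infty-y|=\sum_{\zeta\in\mathbb D:\ \tilde f(\zeta)=y}\log\frac1{|\zeta|}. \tag{11}$$
The sum counts multiplicities. The first expression gives subharmonicity and the growth bound. The second gives nonnegativity, compact support and $\eta(y_0)\ge h$. Thus $\eta\in\mathcal P_h(Y)$.

The measure $\omega_\eta$ is the image of normalized arc length under $\tilde f$. By (3), $\int\eta\,d\sigma_{\mathcal L}=\langle\Psi_{\mathcal L}\circ f\rangle=E_{\mathcal L}$. ∎

The function $\mathcal E_Y$ is convex and nondecreasing, and it depends only on $\mathfrak L$ and $\Sigma$. One curve therefore gives the trade-off between rate and energy for all agents covered by Theorem 3, whatever their order.

The curve is finite exactly for $h<h_{\max}$. For $\Sigma=[\lambda_2,\lambda_N]$, this is the known gain margin condition [4], [6]:
$$e^h<\frac{\sqrt{\lambda_N}+\sqrt{\lambda_2}}{\sqrt{\lambda_N}-\sqrt{\lambda_2}}.$$

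**Corollary 1.** *For $m=1$, without Assumption 2, $\mathcal E_X(h)\le E^*\le\mathcal E_Y(h)$. For any $m$, if $h>0$ and $\mu A$ has no eigenvalue on $\mathbb T$, then*
$$m\,\mathcal E_X\Big(\tfrac1{2m}\log\det H_{22}\Big)\le E^*\le m\,\mathcal E_Y\Big(\tfrac12\log\lambda_{\max}(H_{22})\Big).$$
*These bounds coincide if $\Sigma$ is connected and $H_{22}$ is a multiple of the identity.*

**Proof:** The lower bounds follow from Theorem 2 and (1). The first upper bound follows from Theorem 3. The second follows from Lemmas 2 and 3 with $s=\lambda_{\max}(H_{22})^{-1/2}$. ∎

For a known graph with no extra robustness requirement, the solution is more explicit.

**Theorem 4.** *Let $m=1$ and $\mathfrak L=\{\mathcal L\}$, and let $\Sigma$ be the nonzero spectrum of $\mathcal L$. Suppose Assumption 2 holds and $0<h<h_{\max}$. Then $\sigma_{\mathcal L}$ is a Hadamard measure on $Y$, and its Hele-Shaw potentials give*
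$$E^*=\max_{\tau>0}\ \{\tau h-V_\tau(y_\infty)\}.$$
*If $\mathcal L$ is normal and has at least two distinct nonzero eigenvalues, no finite-order protocol attains $E^*$.*

**Proof:** The formula follows once $\sigma_{\mathcal L}$ is known to be Hadamard. Non-attainment follows by showing that the optimal conformal map is not rational.

*Step 1 – The formula.* The map $R_{\mathcal L}$ is a holomorphic immersion of $X$, including at $0$ and $\infty$. It is proper, because it has a pole at every point of $\Sigma$. The induced metric is therefore complete, with a positive, real-analytic, log-subharmonic density. These properties pass to $Y$. Theorem 3 and Lemma 1 give the formula.

*Step 2 – Attainment forces rationality.* Suppose a protocol attains $E^*$. Since $\Sigma$ is disconnected, case (b) of Assumption 2 holds. By uniqueness in Lemma 1, the function (11) equals $g_\Omega$, where $\Omega=\Omega_\tau$ is the optimal domain.

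Comparing positivity sets gives $\tilde f(\mathbb D)=\Omega$. Comparing the measures $\omega_\eta$ gives $\tilde f(\mathbb T)\subset\partial\Omega$. Hence $f=\varphi\circ b$, where $b$ is a finite Blaschke product and $\varphi$ is as in Lemma 3 with $s=e^{-h}$. The value $\varphi(\xi)$ is the average of the rational function $f$ over the roots of $b(\zeta)=\xi$. So $\varphi$ is rational.

*Step 3 – Counting poles.* Let $t_i=\lambda_i/(\lambda_i-\varphi)$ for the nonzero eigenvalues $\lambda_i$, repeated by multiplicity. By normality, $\Psi_{\mathcal L}\circ\varphi=\sum_i|t_i|^2$. The function
$$W=\sum_i|t_i|^2-V_\tau\circ\tilde\varphi$$
satisfies $\Delta W=\tau\delta_s$ in $\mathbb D$. So $\partial_\xi W$ is meromorphic in $\mathbb D$ with exactly one pole. Since $\nabla V_\tau=0$ on $\partial\Omega$,
$$\partial_\xi W=\sum_i t_i'(\xi)\,\overline{t_i(1/\bar\xi)}$$
on $\mathbb T$, and hence throughout $\mathbb D$.

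The rational function $\varphi$ takes the value $\lambda_i$ at some $\xi_i\in\hat{\mathbb C}\setminus\overline{\mathbb D}$. Because $\varphi$ is locally univalent, $t_i'$ has no zero in $\mathbb D$. So the terms belonging to $\lambda_i$, which are identical, have a pole at $1/\bar\xi_i$. All other terms are regular there. Two distinct eigenvalues therefore give two distinct poles, a contradiction. ∎

Under the hypotheses of the last assertion, every static design is strictly suboptimal. The next theorem shows that, for agents with no fast modes, the structure "LQR gain times coupling gain" loses nothing within the static class.

**Theorem 5.** *Let $m=1$, and let all eigenvalues of $\mu A$ lie outside $\overline{\mathbb D}$. For any admissible static gain $D$, put*
$$\kappa=DA^{-1}B,\qquad D_\kappa=\frac{\kappa H_{22}}{H_{22}-1}\,K .$$
*Then $D_\kappa$ is admissible, and it uses no more energy than $D$ on every $\mathcal L\in\mathfrak L$. Its energy is*
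$$\sum_{k\ge0}H_{22}^{\,k+1}\kappa^2\,\|\mathcal L(I-\kappa\mathcal L)^k\|^2 . \tag{12}$$

**Proof:** As in [1], we use $|\det(A-wBD)|=e^h|1-\kappa w|$. This quantity is below one on $\Sigma$. It also gives, for all $w$,
$$\operatorname{ent}(A-wBD)\ge\log^+\big(e^h|1-\kappa w|\big). \tag{13}$$

Take $s=e^{-h}$ in Step 1 of Lemma 3, so that $D_\kappa=\kappa cK$. By (1), $|\Xi|=1$ on $\mathbb T$. Since $\Xi(0)=0$, the map $\Xi$ preserves normalized arc length. By (5) and (9),
$$\det\big(I-\zeta(A-wBD_\kappa)\big)=\det(I-\zeta A_c)\,\big(1-e^h(1-\kappa w)\,\Xi(\zeta)\big).$$
Thus $D_\kappa$ is admissible. By Jensen's formula, it gives equality in (13) for all $w$. The energy comparison now follows from Theorem 2.

Finally, $T=\sum_k e^{(k+1)h}\kappa\mathcal L(I-\kappa\mathcal L)^k\,\Xi^{k+1}$. The powers of $\Xi$ are orthonormal, which gives (12). ∎

For normal $\mathcal L$, (12) equals
$$\sum_{i=2}^N\frac{H_{22}\,\kappa^2|\lambda_i|^2}{1-H_{22}|1-\kappa\lambda_i|^2}.$$
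Each term is a square divided by a positive concave function of $\kappa$. Finding the best static gain is then a convex problem in one variable.

## V. The Model-free Minimum-Energy Algorithm

The design can be carried out from one disturbance-free record of one agent. Let $\mathbf X_-$, $\mathbf U$ and $\mathbf X_+$ collect its states, inputs and successor states. Suppose that
$$Z=\begin{bmatrix}\mathbf X_-\\ \mathbf U\end{bmatrix}$$
has full row rank, with right inverse $Z^\dagger$. The following step is the data-driven LQR program of [15] with zero state weight; see also [11], [16].

**Lemma 4.** *If $\mu A$ has no eigenvalue on $\mathbb T$, then $P$ is the unique solution of*
$$\max_{W=W^T}\ \operatorname{trace}W\quad\text{subject to}\quad \mu^2\mathbf X_+^TW\mathbf X_+-\mathbf X_-^TW\mathbf X_-+\mathbf U^T\mathbf U\succeq0 . \tag{14}$$
*Moreover, $H=Z^{\dagger T}(\mu^2\mathbf X_+^TP\mathbf X_++\mathbf U^T\mathbf U)Z^\dagger$.*

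**Proof:** Since $\mathbf X_+=[A\ B]Z$ and $Z$ is surjective, the constraint says that
$$x^TWx\le|u|^2+\mu^2(Ax+Bu)^TW(Ax+Bu)\qquad\text{for all }x,u.$$
The matrix $P$ satisfies this inequality. Summing it along the optimal trajectory of $(\mu A,\mu B)$ gives $W\preceq P$ for every feasible $W$. The formula for $H$ follows by substitution. ∎

**Algorithm 1** (single input, no critical mode, $0<h<h_{\max}$).

1. Solve (14) and form $H$ and $K$. Set $h=\frac12\log H_{22}$, $s=e^{-h}$ and $c=H_{22}/(H_{22}-1)$.
2. Take the measure $\sigma_{\mathcal L}$ in the setting of Theorem 4. Otherwise take the measure $\sigma_\nu$ of Lemma 2, for a nearly optimal point of (2).
3. Increase $\tau$ until $g_{\Omega_\tau}(y_0)=h$.
4. Compute the Riemann map of $\Omega_\tau$, factor it as in (10), and truncate $p$.
5. Realize $\Xi$ using $[A\ B]=\mathbf X_+Z^\dagger$, and apply (8).

Under Assumption 2, the resulting energy tends to $E^*$ as the tolerances decrease and the truncation order grows.

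**Remark 1.** The record also determines $(A,B)$, so no saving in data over identification is claimed. The benefit is that the network computation in steps 2–4 uses only the scalar $H_{22}$. If $\Sigma$ is connected, then $\varphi$ is univalent, $q=1$, and the filter in (8) is stable.

## VI. Illustrative Examples

Both examples have $m=1$ and $h>0$, and $\Sigma$ is the nonzero spectrum.

### Example 1: Complete Graph

With equal weights there is one nonzero eigenvalue $\lambda$. In the coordinate $y=\lambda/(\lambda-w)$, we have $Y=\mathbb C$, $y_\infty=0$, $y_0=1$ and $\Psi_{\mathcal L}=(N-1)|y|^2$. The Hele-Shaw domains are discs centered at $1$, and the optimal one has radius $e^h$. Formula (3) gives
$$E^*=(N-1)(e^{2h}-1).$$
This is $N-1$ times the single-plant value of [7].

### Example 2: Path with Three Nodes

The nonzero eigenvalues are $1$ and $3$. Let the eigenvalues of $\mu A$ be real and outside $\overline{\mathbb D}$. In the coordinate given by $e^y=(3-w)/(1-w)$, we have $Y=\mathbb C$, $y_\infty=0$, $y_0=\log3$, and
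$$\Psi_{\mathcal L}=\tfrac14|e^y-1|^2+\tfrac94|e^{-y}-1|^2 .$$

Let $s=e^{-h}$, and let $k_s(\xi)=(1-s^2)/|\xi-s|^2$ be the Poisson kernel. Put $\psi=2\operatorname{Re}\tilde\varphi-\log3$ on $\mathbb T$. The energy is $\frac32\langle\cosh\psi\rangle-\frac52$. The conditions $\tilde\varphi(0)=y_\infty$ and $\tilde\varphi(s)=y_0$ become
$$\langle\psi\rangle=-\log3,\qquad\langle k_s\psi\rangle=\log3. \tag{15}$$

By (11), every holomorphic map satisfying these two interpolation conditions gives a feasible point of (2). The optimal $\psi$ therefore obeys the Lagrange condition $\sinh\psi=\alpha+\beta k_s$, with constants $\alpha,\beta$ determined by (15). Hence
$$E^*=\tfrac32\Big\langle\sqrt{1+(\alpha+\beta k_s)^2}\Big\rangle-\tfrac52 .$$
This value is finite for every $h$, and no finite-order protocol attains it. By Theorem 5, the best static energy tends to infinity as $e^h$ increases to $2$.

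## VII. Conclusion

For single-input agents under Assumptions 1 and 2, minimum-energy consensus at a prescribed rate is exactly a linear program. The agent contributes its entropy, and the graph contributes an area measure built from its resolvent. Nonpositive curvature makes the extremal Hele-Shaw domains simply connected, and their Riemann maps yield protocols that approach the optimum.

Only bounds are obtained for general multi-input agents and when Assumption 2 fails. State penalties, unmatched disturbances, and nonlinear or agent-dependent protocols are not covered.

## References

[1] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Automat. Control*, 56(10), 2011.

[2] K. Hengster-Movric, K. You, F. L. Lewis, and L. Xie, "Synchronization of discrete-time multi-agent systems on graphs using Riccati design," *Automatica*, 49(2), 2013.

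[3] T. Feng, J. Zhang, Y. Tong, and H. Zhang, "Consensusability and global optimality of discrete-time linear multiagent systems," *IEEE Trans. Cybern.*, 52(8), 2022.

[4] G. Gu, L. Marinovici, and F. L. Lewis, "Consensusability of discrete-time dynamic multiagent systems," *IEEE Trans. Automat. Control*, 57(8), 2012.

[5] T. Qi, L. Qiu, and J. Chen, "Consensus over directed graph: Output feedback and topological constraints," *Proc. 9th Asian Control Conference*, 2013.

[6] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Automat. Control*, 30(10), 1985.

[7] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Automat. Control*, 52(8), 2007.

[8] F. Chen and J. Chen, "Minimum-energy distributed consensus control of multiagent systems: A network approximation approach," *IEEE Trans. Automat. Control*, 65(3), 2020.

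[9] H. Zhang and X. Hu, "Consensus control for linear systems with optimal energy cost," arXiv:1612.00316, 2016.

[10] J. Jiao, H. L. Trentelman, and M. K. Camlibel, "A suboptimality approach to distributed linear quadratic optimal control," *IEEE Trans. Automat. Control*, 65(3), 2020.

[11] M. Babazadeh and N. Bajcinca, "Model-free dynamic consensus in multi-agent systems: A Q-function perspective," arXiv:2509.24598, 2025.

[12] C. S. Stanton, "Counting functions and majorization for Jensen measures," *Pacific J. Math.*, 125, 1986.

[13] J. Ross and D. Witt Nyström, "Harmonic discs of solutions to the complex homogeneous Monge–Ampère equation," *Publ. Math. IHÉS*, 122, 2015.

[14] H. Hedenmalm and S. Shimorin, "Hele-Shaw flow on hyperbolic surfaces," *J. Math. Pures Appl.*, 81:187–222, 2002.

[15] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Automat. Control*, 65(11), 2020.

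[16] M. Farjadnasab and M. Babazadeh, "Model-free LQR design by Q-function learning," *Automatica*, 137:110060, 2022.
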